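\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\whp}{\textit{whp}}
\newcommand{\Arep}{$A_{\it rep}$}
\newcommand{\Mst}{$\mathcal{F}_{\it st}$}
\newcommand{\Mdec}{$\mathcal{F}_{\it dec}$}

\begin{document}

\title{Instance-Optimal Network Supercomputing\\ with Workers of Unknown Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network supercomputing, $n$ workers must perform $t$ tasks, and worker $i$
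returns a wrong result with an unknown probability $q_i=1-p_i$. Davtyan, Konwar,
and Shvartsman showed how to estimate these probabilities with test tasks, as a
step toward computing without knowing them and without assuming that workers are
right on average. We determine the time needed for the whole computation, for each
vector of reliabilities and each set $F$ of workers that crash. The system is
synchronous, $t\ge n$, errors are independent, crashes are oblivious, and messages
may be long. Not knowing the reliabilities turns out to be equivalent to raising
all error rates to a floor $\eps_T=\frac1t+\frac1n\sum_i q_ip_i^T$. Let $T^*$ be
the least $T$ with
\[
T\sum_{i\notin F,\ p_i>1/2}(2p_i-1)^2\,\ln\frac1{\max(q_i,\eps_T)}\ \ge\ t\ln\frac t\delta .
\]
We give one decentralized algorithm that obtains all results correctly with
probability $1-\delta$, in expected time $O(T^*+\log^*t)$ whenever
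$T^*\le2^{t/\delta}$. Conversely, suppose tasks have at least three possible
results, or all $p_i\ge1/2$. Then every algorithm with error at most $\delta$ needs
time $\Omega(T^*)$ for some labeling of the workers and timing of the crashes, even
with an infallible master that knows the instance up to relabeling. For example,
let $t=n$, let a constant fraction of the workers be faultless, and let the others
err with a constant probability in $(0,\frac12]$. Then the optimal expected work
for correctness with high probability is $\Theta(n\sqrt{\log n})$, where earlier
decentralized algorithms use $\Theta(n\log n)$.
\end{abstract}

\section{Introduction}

An Internet supercomputer distributes a large collection of independent tasks
among workers that cannot be fully trusted. Some workers crash, and some return
bogus results. The usual defense is to perform each task many times and vote, and
this redundancy is the main cost of the computation. Since workers differ, it is
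natural to test them and to give more weight to those with a good record.

The decentralized algorithms for this problem assume either that the average
probability of a wrong result is below $\frac12$~\cite{DKS11,DKRS}, or that the
reliability of each worker is known to all~\cite{DKS12}. Davtyan, Konwar, and
Shvartsman~\cite{DKS14} identified these assumptions as the main weakness of the
approach. They gave an algorithm that uses test tasks to estimate every
reliability to within a small relative error, to be run before the computation
proper. The question behind their work remains: \emph{how quickly can a given
population of workers perform the tasks when their reliabilities must be learned?}

Estimating each worker separately does not answer it. Tests of one worker for $T$
rounds cannot distinguish error rate $0$ from error rate $1/T$, yet these two rates
call for very different redundancy. What a clean record is worth depends on how
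many other workers could have earned one by luck.

\p{Contributions.}
We answer the question for $t\ge n$ tasks, instance by instance, up to an absolute
constant factor and an additive $O(\log^*t)$ term. We use the synchronous model
of~\cite{DKS14}, with independent errors and an oblivious set $F$ of crashes. The
reliabilities $p_i\in[0,1]$ are arbitrary and may depend on $n$, and all but one of
the processors may crash.

\p{1.}
We identify the quantity that governs the cost of learning. It is the probability
that a randomly chosen processor makes its \emph{first} error in its $(T+1)$-st
execution. Adding $1/t$ to it gives the \emph{floor} $\eps_T$. In a computation of
length $T$, a processor with error rate $q_i$ is worth as much as one whose error
rate is known to be $\max(q_i,\eps_T)$. This yields the time bound $T^*$ displayed
in the abstract.

\p{2.}
We present a decentralized algorithm that knows only $n$, $t$, and $\delta$. It
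errs with probability at most $\delta$, and its expected time is $O(T^*+\log^*t)$
provided $T^*\le2^{t/\delta}$ (Theorems~\ref{thm:safe} and~\ref{thm:upper}). It
estimates the floor from the number of processors that fail exactly one test. Its
correctness does not depend on the estimates. In particular, it remains correct
when workers pass the tests and then start to cheat, as long as they must decide to
cheat before seeing their task. We claim no time bound for such workers.

\p{3.}
We prove a lower bound of $\Omega(T^*)$ for every instance, with the adversary
choosing the processor ids and the crash times (Theorem~\ref{thm:lower}). It holds
for adaptive algorithms that have an infallible master and are designed for that
instance. It needs tasks with at least three possible results, and two suffice when
all $p_i\ge\frac12$.

\p{4.}
For $\delta=t^{-\Theta(1)}$ the characterization has the following consequences.
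\begin{itemize}
\item If the error rates of the survivors are at least a positive constant, then
$T^*=\Theta\big(t\log t/\sum(2p_i-1)^2\big)$, where the sum is over survivors with
$p_i>\frac12$. Both assumptions of the earlier work can be dropped at the cost of a
constant factor in time.
\item Suppose a constant fraction of the processors never err or crash, and the
others, also a constant fraction, err with a constant probability in
$(0,\frac12]$. Then the optimal expected work is $\Theta(t+\sqrt{nt\log t})$. This
is $\Theta(n\sqrt{\log n})$ for $t=n$, and constant per task for $t\ge n\log n$.
\item The largest ratio of $T^*$ to the corresponding bound for known reliabilities
is $\Theta\big(\log t/\log(\frac tn\log t)\big)$. It is bounded exactly when
$t\ge n^{1+\Omega(1)}$.
\end{itemize}
Our bounds concern time, and also work when a constant fraction of the processors
survive. We do not claim optimal message complexity.

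\p{Prior/Related Work.}
Fern\'andez et al.~\cite{FGLS} and Konwar et al.~\cite{KRS} study an infallible
master with a population of workers of which a fraction err with a common
probability. The decentralized algorithms of~\cite{DKS11,DKRS} use no tests and
collect $\Theta(\log n)$ results for each task, whatever the population. For $t=n$
and $\Omega(n)$ survivors they have work and message complexity $\Theta(n\log n)$
\whp{}. In the same regime the estimation algorithm of~\cite{DKS14} alone has work
$\Theta(n\log n)$.

The idea that spot checks make a vote more credible, and so reduce redundancy, is
due to Sarmenta~\cite{Sarmenta}, who assumes a known bound on the fraction of
saboteurs. Reputation-based scheduling~\cite{SNCW} and iterative
redundancy~\cite{Brun} are related techniques. In crowdsourcing, Karger, Oh, and
Shah~\cite{KOS} find the minimax redundancy when workers cannot be reused. They
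show that adaptivity does not help there, and point to reputation as the way to
benefit from it. Gao, Lu, and Zhou~\cite{GLZ} find the exact error exponent when
every worker answers every task. They attain it when the reliabilities are known or
can be estimated accurately. We know of no earlier matching bounds for each
instance that account for the time spent learning the reliabilities.

Several of our tools are borrowed. Log-odds weights are due to Nitzan and
Paroush~\cite{NP}, and their empirical versions are analyzed in~\cite{BK}. Our
estimate of the floor is of the Good--Turing and Robbins type~\cite{Good,Robbins}.
Our acceptance rule is a test martingale~\cite{RGVS}. Checking a random part of a
batch in order to trust small groups drawn from the rest is familiar from
cut-and-choose protocols~\cite{NO}. Randomized task performance with $\log^*n$
overhead appears in~\cite{CK}. Lower bounds that change one input bit at a time are
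standard for noisy queries~\cite{FRPU}.

\p{Document structure.}
Section~\ref{sec:model} defines the model and $T^*$. Section~\ref{sec:alg}
describes the algorithm, and Section~\ref{sec:est} analyzes its estimates.
Section~\ref{sec:analysis} proves the upper and lower bounds and their
consequences. Section~\ref{sec:concl} discusses what remains open.

\section{Model of Computation and Definitions}\label{sec:model}

\p{System model.}
The processors have ids in $P=[n]$ and form a fully connected synchronous network
with reliable links. In one \emph{round} a processor may execute at most one task,
compute locally, and send and receive messages of any length. Only the execution of
tasks is subject to errors. In all other respects a processor follows the protocol
until it crashes.

\p{Tasks.}
There are $t\ge n$ \emph{real tasks}, known to all processors, with results in a
known set. A task may be executed any number of times. Every processor that does
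not crash must output the results of all real tasks and then halt. Processor $i$
also has a nonempty set $TT_i$ of \emph{test tasks} whose results it knows. As
in~\cite{DKS14}, a processor may give a test to any processor, including itself.
Throughout, $t$ exceeds a sufficiently large absolute constant.

\p{Models of adversity.}
Before the computation the adversary chooses a set $F\ne P$ of processors to crash,
the round of each crash, and which messages sent in that round are delivered. The
members of $H=P-F$ are the \emph{survivors}. With each execution of a task we
associate a sign $y$, equal to $+1$ if the result is correct and $-1$ otherwise.
When $y=-1$ the adversary chooses the wrong value, knowing the task and the
history. Thus wrong results may collude. The signs are produced in one of two ways.

\smallskip\noindent
\emph{Model} \Mst{} \emph{(static)}: The adversary assigns each processor a
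reliability $p_i\in[0,1]$ in advance. Each execution by $i$ is correct with
probability $p_i$, independently of the task and of all other executions. We write
$q_i=1-p_i$.

\smallskip\noindent
\emph{Model} \Mdec{} \emph{(deceitful)}: Within a round the processors act in the
order of their ids. The adversary sees the history and chooses each sign just
before the processor makes its random choice of a task. This model includes
\Mst{}, and we use it only in Theorem~\ref{thm:safe}.

\p{Measures of efficiency.}
Fix $0<\delta\le\frac1{10}$ and let $L=\ln(t/\delta)$. An algorithm is
\emph{$\delta$-correct} if, for all true results and every adversary in \Mst{}, the
probability that some processor outputs a wrong result is at most $\delta$.
\emph{Time} is the number of rounds until all live processors halt. \emph{Work} is
the total number of rounds that processors spend before halting or crashing. An
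\emph{instance} is a pair $(p,F)$ up to relabeling of the processors. The cost of
an algorithm on an instance is its worst expected cost over labelings, crash times,
true results, and choices of wrong values. By \whp{} we mean with probability
$1-n^{-\Omega(1)}$.

For $p\in[0,1]$ and $q=1-p$ define
\[
\theta(p)=\max(0,2p-1),\qquad
\lambda(p)=\max\Big(0,\ln\frac pq\Big),\qquad
g(p,\eps)=\theta(p)^2\ln\frac1{\max(q,\eps)} ,
\]
and write $\theta_i=\theta(p_i)$.

\begin{definition}\label{def:T}
For an instance $(p,F)$ and an integer $T\ge1$, the \emph{floor} and the
\emph{capacity} are
\[
\eps_T=\frac1t+\frac1n\sum_{i\in P}q_ip_i^T ,\qquad
C_T=\sum_{i\in H}g(p_i,\eps_T).
\]
We let $T^*$ be the least $T$ with $T\,C_T\ge tL$, or $\infty$ if there is none.
\end{definition}

Thus $T^*$ is finite exactly when some survivor has $p_i>\frac12$.

\begin{fact}\label{fact:basic}
$(a)$ $\eps_T$ is nonincreasing, $C_T$ is nondecreasing, and
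$\eps_T\le\frac1t+\frac1{2T}$. Moreover $1\le\ln(1/\eps_T)\le\ln t$ and
$1/\eps_T\ge\min(T,t/2)$.\\
$(b)$ $T^*\ge t/n$.\\
$(c)$ $\theta(p)\ln\frac1q\le\lambda(p)\le3\theta(p)\ln\frac1q$.\\
$(d)$ If $w$ is finite and $0\le w\le\lambda(p)$, then $pe^{-w}+qe^w\le1$.
\end{fact}

\begin{Proof}
Part $(a)$ follows from $qp^T\le\min(\frac14,\frac1{eT})$, and $(b)$ from
$C_T\le n\ln t\le nL$. In $(c)$ we may assume $0<\theta=\theta(p)<1$. Then
$\ln\frac1q=\ln2-\ln(1-\theta)$ and
\[
\lambda(p)=\ln(1+\theta)-(1-\theta)\ln(1-\theta)-\theta\ln(1-\theta).
\]
The first two terms together lie between $\theta\ln2$ and
$2\theta\le3\theta\ln2$. Part $(d)$ is immediate for $p\le\frac12$ and for $p=1$.
Otherwise the left side is convex in $w$ and equals $1$ at both endpoints.
\end{Proof}

We also use two standard tail bounds.

\begin{fact}[Chernoff--Hoeffding]\label{fact:ch}
If $X$ is a sum of $m$ independent variables with values in $[0,1]$ and
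$\mu=\E[X]$, then $\PR[X\le\mu/2]\le e^{-\mu/8}$ and
$\PR[|X-\mu|>xm]\le2e^{-2x^2m}$ for $x>0$.
\end{fact}

\section{Algorithm Description}\label{sec:alg}

Algorithm \Arep{}, given in Figure~\ref{fig:alg}, runs in \emph{epochs} of doubling
length. An epoch begins with a test phase that gives each processor a voting
weight. It continues with $S$ \emph{stages}, in which real tasks are mixed at
random with further tests. The stages become shorter and serve rapidly shrinking
sets of tasks.

\p{Inputs and parameters.}
Processor $i$ receives $n$, $t$, $\delta$, and $TT_i$. Let $x_1=1$ and
$x_{s+1}=2^{x_s}$, and let $S$ be the least $s$ with $2^{s-1}x_s\ge\sqrt t$. Then
$2\le S=O(\log^*t)$. Put
\[
u_s=\frac t{2^{s-1}x_s}\quad(s<S),\qquad u_S=\sqrt t,\qquad
\Gamma_k=3L+2\ln k .
\]
Here $u_s\ge\sqrt t$ is the number of tasks that stage $s$ can serve, and
$\Gamma_k$ is the acceptance threshold in epoch $k$.

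\p{Local knowledge and output.}
Each processor keeps a \emph{table} of accepted results, initially empty. A task
without an entry is \emph{open} at that processor. The output is the complete
table.

\p{Control flow.}
All communication occurs in \emph{exchanges}. An exchange is a round in which each
processor sends the indicated data, together with its table, to all processors,
itself included. Each recipient fills its missing entries from the tables it
receives. A processor that sent a complete table outputs it and halts at the end of
the exchange. In that case all other live processors halt by the next exchange.

\begin{figure}[t]
\hrule\medskip
\noindent{\bf for} epoch $k=1,2,\ldots$, with $T=2^kS$, {\bf do}

\smallskip\noindent\quad{\sc test phase}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Execute $T$ tests from $TT_i$. Let $e_i$ be the number of wrong results.
\item Exchange $e_i$. Let $N_i$ be the number of received counts that equal $1$.
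\item Set $\hat q_i=e_i/T$, \ $\hat\theta_i=\max(0,1-2\hat q_i)$, \
$\hat\eps_i=\dfrac1t+\dfrac{N_i}{nT}$, \ and \
$w_i=\dfrac{\hat\theta_i}8\ln\dfrac1{\max(\hat q_i,\hat\eps_i)}$.
\end{enumerate}
\noindent\quad{\bf for} {\sc stage} $s=1,\ldots,S$ {\bf do}
\begin{enumerate}\setlength{\itemsep}{1pt}\setcounter{enumi}{3}
\item Let $U_i$ be the set of open tasks. If $|U_i|>u_s$, set $U_i=\emptyset$.
Set $A_i=0$.
\item In each of $\lceil T/2^s\rceil$ rounds, choose one action at random:
\begin{itemize}\setlength{\itemsep}{0pt}
\item with probability $\frac12$, execute a test, observe its sign $y$, and add
$\ln\big(1+\frac{1-e^{-w_iy}}{u_s}\big)$ to $A_i$;
\item with probability $\frac1{2u_s}$ for each $\tau\in U_i$, execute $\tau$ and
store the result;
\item with the remaining probability, do nothing.
\end{itemize}
\item Exchange the \emph{report}, consisting of $U_i$, $w_i$, $A_i$, and the results
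of this stage.
\item For each open $\tau$, if some value $v$ has
${\it score}(\tau,v)\ge\Gamma_k$, enter such a $v$ in the table.
\item Exchange tables.
\end{enumerate}
\hrule
\caption{Algorithm \Arep{} at processor $i$.}\label{fig:alg}
\end{figure}

In line~7 a processor uses the reports it has just received. Let $J$ be the set of
their senders $i$ with $\tau\in U_i$. Let $m_i(\tau,v)$ be the number of executions
of $\tau$ by $i$ in this stage that returned $v$, minus the number that returned
another value. Then
\[
{\it score}(\tau,v)=\sum_{i\in J}\big(w_i\,m_i(\tau,v)+A_i\big).
\]
The first term is a weighted vote. The second is an \emph{audit}, which lowers the
score when the tests show that the weights are too generous. Since
$0\le w_i\le\frac18\ln t$ and $u_s\ge\sqrt t$, the logarithm in line~5 is defined.
Because of crashes, processors may disagree on $\hat\eps_i$, on the open tasks, and
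on the scores. The analysis allows for this.

\section{Estimation of Processor Reliability}\label{sec:est}

An epoch may be much shorter than $\log n$ rounds, so many of the individual
estimates $\hat q_i$ are poor. We show that the weights are nevertheless good in
total. We measure the quality of weight $w$ for reliability $p$ by
\[
\Phi(w,p)=w(2p-1)+3\big(1-pe^{-w}-qe^w\big).
\]
Lemma~\ref{lem:stage} will show that $\Phi$ bounds from below the rate at which a
processor raises the score of a correct result. For $w\ge0$ we have
\begin{equation}\label{eq:phi}
\Phi(w,p)\ge w-5qe^w,\qquad
\Big|\frac{\partial\Phi}{\partial p}\Big|\le8we^w,\qquad
\Phi(w,p)\ge w\,\theta(p)\ \text{ if }w\le\lambda(p).
\end{equation}
The first inequality uses $w\le e^w$, the second uses $e^w-e^{-w}\le2we^w$, and the
third follows from Fact~\ref{fact:basic}$(d)$.

Fix an epoch with parameter $T$ in model \Mst{}. In analyzing time we pretend that
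processors never halt, which changes nothing before the first halt. Let
$B\supseteq H$ be the set of processors that are live at the end of line~2. This
set is fixed in advance. Let $N$ be the number of $i\in B$ with $e_i=1$, so that
$N_i\ge N$ for all $i\in B$.

A processor with $e_i=0$ can receive a far larger weight than its own tests
justify. The next lemma controls the resulting risk.

\begin{lemma}\label{lem:gt}
$\displaystyle\E\Big[\sum_{i\in B}\frac{q_i\,\one[e_i=0]}{1+N}\Big]\le\frac1T$.
\end{lemma}

\begin{Proof}
Let $N_{-i}=N-\one[e_i=1]$, which is independent of $e_i$. We have
$q_i\PR[e_i=0]=q_ip_i^T\le\frac1T\PR[e_i=1]$. Hence the expectation is at most
$\frac1T\,\E\big[\sum_{i\in B}\one[e_i=1]/(1+N_{-i})\big]$. The last sum is $1$ if
$N\ge1$ and $0$ otherwise.
\end{Proof}

\begin{lemma}\label{lem:weights}
There are absolute constants $b,c>0$ such that, if $T\ge bT^*$, then with
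probability at least $0.98$
\begin{equation}\label{eq:good}
\sum_{i\in J}\Phi(w_i,p_i)\ \ge\ c\,\frac{tL}{T^*}
\qquad\text{for every $J$ with }H\subseteq J\subseteq B .
\end{equation}
\end{lemma}

\begin{Proof}
We take $b$, and hence $T$, sufficiently large. For $i\in B$ let
$D_i=|\hat q_i-q_i|$ and $g_i=g(p_i,\hat\eps_i)$. Call $i$ \emph{exceptional} if
$D_i>T^{-1/3}$, or if $e_i\ge1$ although $q_i<T^{-3}$. We claim that
\begin{equation}\label{eq:claim}
\Phi(w_i,p_i)\ge\frac{g_i}{1200}-R_i ,
\end{equation}
where
\[
R_i=\frac{5n\,q_i\,\one[e_i=0]}{1+N}
+\big(\ln t+5T^{1/4}\big)\one[i\text{ is exceptional}]+33D_i^2 .
\]
We drop the index $i$ while proving the claim, and put $m=\max(q,\hat\eps)$ and
$\hat m=\max(\hat q,\hat\eps)$.

\emph{Case 1: $\hat m<T^{-2}$.} Then no test failed, so
$w=\frac18\ln(1/\hat\eps)\ge g/8$. By Fact~\ref{fact:basic}$(b)$ we have $nT\ge t$,
so $\hat\eps\ge(1+N)/(nT)$. Therefore
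$e^w=\hat\eps^{7/8}/\hat\eps\le1/(T\hat\eps)\le n/(1+N)$. The first inequality
in~\eqref{eq:phi} gives the claim.

In the remaining cases $\hat m\ge T^{-2}$, and so $e^w\le T^{1/4}$.

\emph{Case 2: the processor is exceptional.} Then $\Phi(w,p)\ge-5T^{1/4}$ and
$g\le\ln t$, which suffices.

\emph{Case 3: it is not exceptional.} Then $D\le T^{-1/3}$. Also $m\ge T^{-3}$,
because $q\ge T^{-3}$ if a test failed, and $\hat\eps=\hat m\ge T^{-2}$ if none
did. By Fact~\ref{fact:basic}$(c)$ we have $w\le\lambda(1-\hat q)$.
So~\eqref{eq:phi} gives $\Phi(w,p)\ge w\hat\theta-8we^wD$.

If $\hat\theta\ge\frac12$, then $8e^wD\le8T^{-1/12}\le\hat\theta/2$. If
$\hat\theta<\frac12$, then $\hat m>\frac14$, so $w\le\hat\theta/4$ and $e^w\le2$.
In that event $8we^wD\le2w^2+32D^2\le w\hat\theta/2+32D^2$. In both events
\[
\Phi(w,p)\ \ge\ \frac{w\hat\theta}2-32D^2
\ =\ \frac{\hat\theta^2}{16}\ln\frac1{\hat m}-32D^2 .
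\]
If $\theta\le4D$, then $q\ge\frac14$ and $g\le16D^2\ln4$, and the claim follows.
Otherwise $\hat\theta\ge\theta-2D>\theta/2>0$, so $\hat m\le\frac12$. Also
$\hat m\le m+T^{-1/3}\le2m^{1/9}$. Multiplying these two bounds gives
$\hat m^2\le m^{1/9}$. Hence $\Phi(w,p)\ge g/(16\cdot4\cdot18)-32D^2$. This
proves~\eqref{eq:claim}.

Now $\E[D_i^2]\le1/(4T)$. By Fact~\ref{fact:ch}, a processor is exceptional with
probability at most $2e^{-2T^{1/3}}+T^{-2}=O(T^{-2})$. With Lemma~\ref{lem:gt} this
gives $\E[\sum_{i\in B}R_i]=O(n\ln t/T)$. Since $n\le t$, Markov's inequality shows
that $\sum_{i\in B}R_i=O(tL/T)$ with probability at least $0.99$.

It remains to bound $\sum_{i\in H}g_i$ from below. Imagine that all $n$ processors
complete their tests, and that $\bar N$ of them fail exactly one. Every
$\hat\eps_i$ is at most $\frac1t+\frac{\bar N}{nT}$, whose expectation is
$\eps_{T-1}$. So, with probability at least $1-\sqrt{\eps_{T-1}}\ge0.99$, every
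$\hat\eps_i$ is at most $\sqrt{\eps_{T-1}}\le\sqrt{\eps_{T^*}}$. Since
$g(p,\sqrt\eps)\ge g(p,\eps)/2$, we then have
$\sum_{i\in H}g_i\ge C_{T^*}/2\ge tL/(2T^*)$.

All $g_i$ and $R_i$ are nonnegative. Summing~\eqref{eq:claim} over $J$ therefore
gives at least $tL/(2400T^*)-O(tL/T)$. For large $b$ this
proves~\eqref{eq:good} with $c=1/4800$.
\end{Proof}

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Correctness of Algorithm \Arep{} in Model \Mdec{}}

The audit is chosen so that the evidence for a wrong result is dominated by a
martingale, whatever the weights are.

\begin{theorem}\label{thm:safe}
In model \Mdec{}, and hence in \Mst{}, the probability that algorithm \Arep{} ever
enters a wrong result in a table is at most $\delta$.
\end{theorem}

\begin{Proof}
Fix an epoch $k$, a stage $s$, a processor $j$, and a task $\tau$. Condition on the
history before the stage, and write $u=u_s$. Crashes are oblivious, and processors
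halt only at the end of an exchange. So the set $J$ that $j$ will use for $\tau$ is
already determined, as are the weights. Let
\[
Y=\sum_{i\in J}\Big(A_i-w_i\sum y\Big),
\]
where the inner sum is over the executions of $\tau$ by $i$ in this stage. Every
correct execution votes against every wrong value $v$. Hence
${\it score}(\tau,v)\le Y$ for all wrong $v$ simultaneously.

Consider one round of a processor $i\in J$. Given the past and the sign $y$ chosen
by the adversary, this round multiplies $e^Y$ by a factor with expectation
\[
\frac1{2u}\,e^{-w_iy}+\frac12\Big(1+\frac{1-e^{-w_iy}}u\Big)
+\Big(\frac12-\frac1{2u}\Big)=1 .
\]
So $\E[e^Y]=1$ and $\PR[Y\ge\Gamma_k]\le e^{-\Gamma_k}$. Every wrong entry
originates in line~7 at some processor. By the union bound, the probability of a
wrong entry is at most $\sum_{k\ge1}Snt\,(\delta/t)^3k^{-2}\le\delta$.
\end{Proof}

\subsection{Time Complexity of Algorithm \Arep{} in Model \Mst{}}

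Let $\xi_s=t/(2^{s-1}u_s)$. Then $\xi_s=x_s\ge s$ for $s<S$, and $\xi_S\ge\ln t$. In
the next two lemmas we assume $T^*\le2^{t/\delta}$ and consider an epoch $k$ with
$T\ge bT^*$, where $b$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:stage}
Condition on a history before stage $s$ in which~\eqref{eq:good} holds. Suppose the
set $J$ that a processor uses for task $\tau$ contains $H$. Then the correct result
of $\tau$ has score below $\Gamma_k$ with probability at most $e^{-6\xi_s}$.
\end{lemma}

\begin{Proof}
Write $u=u_s$ and $\gamma=1/\ln t$. The score is a sum of independent increments
$X$, one for each round of each $i\in J$. Put $z=w_iy$ and $d=1-e^{-z}$. Given $y$,
the increment is $z$ with probability $\frac1{2u}$, is $\ln(1+d/u)$ with probability
$\frac12$, and is $0$ otherwise.

We have $|z|\le\frac18\ln t$, so $e^{-\gamma z}\le1-\gamma z+\gamma^2z^2$ and
$|d/u|\le\frac12$. For $|x|\le\frac12$, concavity of the $\gamma$-th power gives
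$(1+x)^{-\gamma}\le1+\gamma\big(\frac1{1+x}-1\big)\le1-\gamma x+2\gamma x^2$. Hence
\[
\E[e^{-\gamma X}\mid y]\ \le\
1-\frac\gamma{2u}\Big(z+d-\gamma z^2-\frac{2d^2}u\Big).
\]
Since $|d|\le|z|\,t^{1/8}$ and $u\ge\sqrt t$, we have $2d^2/u\le\gamma z^2$. Also
\[
z-d=e^{-z}-1+z\ \ge\ \frac{z^2}{2+|z|}\ \ge\ 4\gamma z^2 .
\]
The expression in parentheses is therefore at least $z+d-\frac{z-d}2=\frac{z+3d}2$.
As $\E[z+3d]=\Phi(w_i,p_i)$, we obtain
$\E[e^{-\gamma X}]\le\exp\big(-\gamma\Phi(w_i,p_i)/(4u)\big)$. Since $J\subseteq B$,
Markov's inequality and~\eqref{eq:good} give
\[
\PR[{\it score}<\Gamma_k]\ \le\
\exp\Big(\gamma\Gamma_k-\gamma\,\frac c8\,\frac T{T^*}\,L\,\xi_s\Big).
\]
Finally, $k\le\log_2T\le e^L+\log_2(T/T^*)$, so
$\Gamma_k\le5L+2\ln(1+\log_2(T/T^*))$. For large $b$ the exponent is at most
$-6\gamma L\xi_s\le-6\xi_s$.
\end{Proof}

\begin{lemma}\label{lem:epoch}
Given any history before the epoch, some processor halts by the end of the epoch
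with probability at least $0.9$.
\end{lemma}

\begin{Proof}
By Lemma~\ref{lem:weights} we may assume~\eqref{eq:good}, at a loss of $0.02$ in
probability. Fix a survivor $j$. Let $Q_s$ be the set of tasks open at $j$ when it
enters the exchange immediately before stage $s$. Define $Q_{S+1}$ in the same way
for the last exchange of the epoch. Then $|Q_1|\le t=u_1$.

Suppose $|Q_s|\le u_s$. Every processor $i$ that starts stage $s$ has received the
table of $j$. So it has at most $u_s$ open tasks, and $U_i$ contains all of them.
Let $\tau\in Q_s$. If some survivor has an entry for $\tau$ at the start of the
stage, then $j$ has one after line~6. Otherwise the set $J$ that $j$ uses for
$\tau$ contains $H$, and Lemma~\ref{lem:stage} applies. Thus the conditional
expectation of $|Q_{s+1}|$ is at most $u_se^{-6\xi_s}$.

For $s<S$ we have $u_{s+1}\ge t/(2^sx_{s+1})\ge u_s4^{-x_s}$. So $|Q_{s+1}|>u_{s+1}$
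with probability at most $(4e^{-6})^{x_s}\le100^{-s}$. For $s=S$, the set $Q_{S+1}$
is nonempty with probability at most $\sqrt t\cdot t^{-6}$. The failure
probabilities sum to less than $0.1$. If no failure occurs, $j$ sends a complete
table in the last exchange.
\end{Proof}

\begin{theorem}\label{thm:upper}
In model \Mst{} with $t\ge n$, on every instance with $T^*\le2^{t/\delta}$,
algorithm \Arep{} has expected time $O(T^*+\log^*t)$ and expected work
$O(n(T^*+\log^*t))$. The hidden constants are absolute.
\end{theorem}

\begin{Proof}
An epoch lasts at most $2T+3S+1\le4T$ rounds. The first epoch with $T\ge bT^*$ has
$T=O(T^*+S)$. Each later epoch doubles $T$. By Lemma~\ref{lem:epoch}, each of these
epochs multiplies the probability that nobody has halted by at most $0.1$. Once a
processor halts, the others do so no later than the next epoch. The resulting
geometric series sums to $O(T^*+S)$.
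\end{Proof}

\begin{observation}
As stated, \Arep{} sends $O(n^2)$ messages in each exchange, and the expected number
of exchanges is $O((1+\log T^*)\log^*t)$. Suppose a bound $h\le|H|$ is known. Each
processor can then declare itself a relay at the start, with probability
$\min(1,2\ln n/h)$. An exchange takes two rounds: everyone sends to the relays, and
they forward what they receive to everyone. Some relay survives \whp{}. In that
event any two processors that are live at the end of an exchange hear from each
other, and the pattern of deliveries is fixed in advance. The proofs use nothing
more about exchanges. For $h=\Omega(n)$, an exchange then costs $O(n\log n)$
messages \whp{}.
\end{observation}

\subsection{A Lower Bound for Every Instance in Model \Mst{}}

We now allow an infallible master that assigns all executions and sees all results
at once, but executes no tasks itself. The algorithm may depend on the instance.
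The idea of the proof is that processors with clean records are interchangeable.
Any one of them could be a less reliable processor that has been lucky so far.

Fix an instance and a $\delta$-correct algorithm. Let $K$ be a large absolute
integer constant, with $t$ large in terms of $K$, and let $1\le T<T^*/K$ be an
integer. Write $\eps=\eps_T$, $a=\ln(1/\eps)$, and $g_i=g(p_i,\eps)$.

\p{The adversary.}
Let $F'$ consist of the $\min(|F|,\lfloor n/(KT)\rfloor)$ members of $F$ with the
largest values of $q_ip_i^T$. These crash after round $T$, and the rest of $F$
crash before round~1. Let $G=H\cup F'$. Since $KT\,C_T\le KT\,C_{KT}<tL$ and
$g_i\le L$, we have
\begin{equation}\label{eq:budget}
T\sum_{i\in G}g_i\ \le\ 2tL/K .
\end{equation}
We regard the members of $G$ as \emph{types}, and assign them to the ids in $G$ by a
uniformly random permutation $\pi$. The vector $\sigma$ of true results is uniform
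in $\{0,1\}^t$. A processor of type $i$ that executes task $\tau$ returns
$\sigma_\tau$ with probability $p_i$. It returns $1-\sigma_\tau$ with probability
$\min(p_i,q_i)$, and a fixed third value otherwise. The third value is not needed
if all $p_i\ge\frac12$. A failed test returns a fixed wrong value.

We may assume that each processor in $G$ executes a task in each of the first $T$
rounds, by adding tests that the algorithm ignores. The \emph{transcript} $Z$
consists of the algorithm's random choices and all results of these rounds. Let
$\mathcal E$ be the event that there is an output within $T$ rounds and that the
first output, with ties broken by id, equals $\sigma$.

Put $p_i'=\min(p_i,1-t^{-2})$ and $\lambda_i=\lambda(p_i')\le2\ln t$. In a sum over
executions, $\lambda$ denotes $\lambda_i$ for the type $i$ of the executing
processor. Define
\[
Y_\tau=\exp\Big(-\sum_{\text{executions of }\tau}\lambda y\Big).
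\]

\begin{lemma}\label{lem:flip}
$\E\big[\one_{\mathcal E}\sum_\tau Y_\tau\big]\le t\,e^{-3L/4}$.
\end{lemma}

\begin{Proof}
Let $\PR'$ refer to the same experiment with reliabilities $p'$, and let
$\sigma^\tau$ be $\sigma$ with coordinate $\tau$ flipped. We compare
$\PR'[Z\mid\sigma^\tau,\pi]$ with $\PR[Z\mid\sigma,\pi]$, one execution at a time.

Replacing $p$ by $p'$ does not lower the probability of a wrong result. It
multiplies that of a correct result by at least $1-t^{-2}$. A type with
$p_i'\ne p_i$ has $g_i\ge\frac12$, so by~\eqref{eq:budget} at most $4tL/K$
executions are affected. The total factor is at least $e^{-L/4}$.

Flipping $\sigma_\tau$ then multiplies the probability of each result of $\tau$ by
$e^{-\lambda y}$. This includes types with $p_i<\frac12$, for which both binary
values are equally likely and $\lambda_i=0$. Therefore
\[
\PR'[Z\mid\sigma^\tau,\pi]\ \ge\ e^{-L/4}\,Y_\tau\,\PR[Z\mid\sigma,\pi].
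\]
Sum over the transcripts whose first output is $\sigma$, and average over $\sigma$
and $\pi$. The left side becomes the $\PR'$-probability that the first output comes
within $T$ rounds and is the truth with coordinate $\tau$ flipped. For different
$\tau$ these are disjoint error events. Hence
$e^{-L/4}\,\E[\one_{\mathcal E}\sum_\tau Y_\tau]\le\delta=te^{-L}$.
\end{Proof}

For a set of types $G'\subseteq G$, let $V_\tau(G')$ be the sum of $\lambda y$ over
the executions of $\tau$ by processors with types in $G'$. We write
$x^+=\max(x,0)$.

\begin{lemma}\label{lem:wald}
$\E\big[\sum_\tau V_\tau(G')^+\big]\le t+T\sum_{i\in G'}\theta_i\lambda_i$.
\end{lemma}

\begin{Proof}
Given $\pi$, $\sigma$, and the past, an execution by type $i$ has
$\E[\lambda_iy]=\theta_i\lambda_i\ge0$. By Fact~\ref{fact:basic}$(d)$ it also has
$\E[e^{-\lambda_iy}]\le1$. So
$\E[\sum_\tau V_\tau(G')]\le T\sum_{i\in G'}\theta_i\lambda_i$, and
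$\E[e^{-V_\tau(G')}]\le1$ for each $\tau$. Now use $x^+\le x+e^{-x}$.
\end{Proof}

The next lemma says that the evidence collected for a typical task is small.

\begin{lemma}\label{lem:cost}
There are a random variable $\mathcal I$ that determines $(Z,\sigma)$, and random
variables $c_\tau\ge0$, with the following properties.\\
$(i)$ $\E[\sum_\tau c_\tau]\le t+O(K^{-1/2}\ln K)\,tL$.\\
$(ii)$ With probability at least $0.99$, all but $t/4$ of the tasks satisfy
$\E[Y_\tau\mid\mathcal I]\ge e^{-c_\tau}$.
\end{lemma}

\begin{Proof}
\emph{Case 1: $a\ge(\ln t)/\sqrt K$ or $nT\le t/K$.}
Take $\mathcal I=(Z,\sigma,\pi)$ and $c_\tau=V_\tau(G)^+$. Then $(ii)$ is immediate.
If $nT\le t/K$, then $T\sum_{i\in G}\theta_i\lambda_i\le2tL/K$. Otherwise
Fact~\ref{fact:basic}$(c)$ gives
\[
\theta_i\lambda_i\ \le\ 3\theta_i^2\min\Big(\ln\frac1{q_i},\,2\ln t\Big)
\ \le\ \frac{6\ln t}a\,g_i\ \le\ 6\sqrt K\,g_i .
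\]
In both events $(i)$ follows from Lemma~\ref{lem:wald} and~\eqref{eq:budget}.

\emph{Case 2: $a<(\ln t)/\sqrt K$ and $nT>t/K$.}
For $K\ge100$, Fact~\ref{fact:basic}$(a)$ gives $T\le1/\eps<t^{1/10}$. So
$n>t^{9/10}/K$, and $\lfloor n/(KT)\rfloor\ge n/(2KT)$. Also
$\sum_{i\in P}q_ip_i^T=n(\eps-1/t)\ge n\eps/2$. By the choice of $F'$,
\begin{equation}\label{eq:mass}
\sum_{i\in G}q_ip_i^T\ \ge\ \frac{n\eps}{4KT}\ \ge\ 4\rho n ,
\qquad\text{where }\rho=\frac{\eps^2}{16K}.
\end{equation}
Note that $\rho n\ge t^{7/10}/(16K^2)$.

Call a processor in $G$, and its type, \emph{clean} if all $T$ of its results are
correct. Let $\mathcal I$ consist of $Z$, $\sigma$, and the types of the processors
that are not clean. The clean processors contribute to $\PR[Z\mid\sigma,\pi]$ the
product of $p_i^T$ over the clean types. This product is unchanged when those types
are permuted. So, given $\mathcal I$, the clean types are assigned to the clean
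processors uniformly at random.

Type $i$ is clean with probability $p_i^T$, independently of the other types.
By~\eqref{eq:mass} and Fact~\ref{fact:ch}, the sum of $q_i$ over the clean types is
at least $2\rho n$ with probability at least $1-e^{-\rho n/2}\ge0.99$. Suppose this
happens. Then at least $\rho n$ clean types have $q_i\ge\rho$. Call these types
\emph{lucky}. They satisfy $e^{-\lambda_i}\ge q_i\ge\rho$.

Let $k_\tau$ be the number of executions of $\tau$ by clean processors. Since
$\sum_\tau k_\tau\le nT$, all but $2T/\rho\le32Kt^{3/10}\le t/4$ of the tasks have
$k_\tau\le\rho n/2$. For such a task, reveal one at a time the types of the clean
processors that executed it. Each is lucky with conditional probability at least
$(\rho n-k_\tau)/n\ge\rho/2$. If all are lucky, their executions contribute a factor
of at least $\rho^{k_\tau}$ to $Y_\tau$. Hence
\begin{equation}\label{eq:lucky}
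\E[Y_\tau\mid\mathcal I]\ \ge\
\Big(\frac{\rho^2}2\Big)^{k_\tau}\exp\Big(-\sum\lambda y\Big),
\end{equation}
where the sum is over the executions of $\tau$ by processors that are not clean.

Call type $i$ \emph{strong} if $q_i\le\eps^{1/4}/4$. Let $M$ be the number of strong
types in $G$, and let $G'$ be the set of the other types. A strong type has
$g_i\ge a/16$, so~\eqref{eq:budget} gives
\begin{equation}\label{eq:strong}
TMa\ \le\ 32\,tL/K .
\end{equation}
Let $W_\tau$ be the sum of $\lambda$ over the executions of $\tau$ by strong types
that are not clean, and put
\[
c_\tau=k_\tau\ln(2/\rho^2)+V_\tau(G')^++W_\tau .
\]
Clean processors contribute only nonnegative terms to $V_\tau(G')$. So the sum
in~\eqref{eq:lucky} is at most $V_\tau(G')^++W_\tau$, and $(ii)$ follows. To prove
$(i)$ we bound the three parts of $c_\tau$ in turn.

For the first part we claim that $T\sum_{i\in G'}p_i^T\le9n$. If $\eps\le T^{-2}$,
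then
\[
\sum_{i\in G'}p_i^T\ \le\ 4\eps^{-1/4}\sum_{i\in G'}q_ip_i^T
\ \le\ 4n\eps^{3/4}\ \le\ 4n/T .
\]
Otherwise each $i\in G'$ has $q_i>1/(4\sqrt T)$, so $Tp_i^T\le Te^{-\sqrt T/4}\le9$.
This proves the claim, and it follows that $\E[\sum_\tau k_\tau]\le TM+9n$. We have
$\ln(2/\rho^2)=O(a\ln K)$ and $na\le tL/\sqrt K$. By~\eqref{eq:strong}, the first
part has expected total $O(K^{-1/2}\ln K)\,tL$.

For the second part, each $i\in G'$ has $\ln(1/q_i)\le a/4+\ln4\le2a$. So
$\theta_i\lambda_i\le6g_i$ by Fact~\ref{fact:basic}$(c)$. By Lemma~\ref{lem:wald}
and~\eqref{eq:budget}, the expected total is at most $t+12tL/K$.

For the third part, a type with $q_i=0$ is always clean. Any other type fails to be
clean with probability at most $\min(1,Tq_i)$, and
\[
\min(1,Tq_i)\,\lambda_i\ \le\ \min(1,Tq_i)\ln(1/q_i)\ \le\ 1+\ln T\ \le\ 2a .
\]
So $\E[\sum_\tau W_\tau]\le2TMa\le64tL/K$.
\end{Proof}

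\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ for which the following holds in model \Mst{}.
Let $t\ge n$ and let $(p,F)$ be any instance. Suppose that tasks have at least three
possible results, or that they have two and all $p_i\ge\frac12$. For every
$\delta$-correct algorithm and every integer $1\le T<T^*/K$, the adversary can
choose the labeling, crash times, true results, and wrong values so that, with
probability at least $\frac12$, there is no output within $T$ rounds. Hence the
expected time is $\Omega(T^*)$ and the expected work is $\Omega(|H|\,T^*)$.
\end{theorem}

\begin{Proof}
For large $K$ and $t$, Lemma~\ref{lem:cost}$(i)$ and Markov's inequality give
$\sum_\tau c_\tau\le tL/16$ with probability at least $0.9$. In that event at most
$t/4$ tasks have $c_\tau>L/4$. By Lemma~\ref{lem:cost}$(ii)$, we therefore have
$\sum_\tau\E[Y_\tau\mid\mathcal I]\ge\frac t2e^{-L/4}$ with probability at least
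$0.89$. Since $\mathcal I$ determines whether $\mathcal E$ occurs,
Lemma~\ref{lem:flip} yields
\[
\big(\PR[\mathcal E]-0.11\big)\,\frac t2\,e^{-L/4}\ \le\
\E\Big[\one_{\mathcal E}\sum_\tau\E[Y_\tau\mid\mathcal I]\Big]\ \le\ t\,e^{-3L/4}.
\]
The probability of an output within $T$ rounds is thus at most
$\PR[\mathcal E]+\delta\le0.11+2e^{-L/2}+0.1<\frac12$. By averaging, the same holds
for some fixed $\pi$ and $\sigma$.
\end{Proof}

\subsection{Consequences for Particular Populations}

In this subsection $\delta=t^{-\alpha}$ for a constant $\alpha>0$, so that
$L=\Theta(\log t)$. We write $r=t/n$.

\begin{corollary}
Every instance has $T^*=O\big(t\log t/\sum_{i\in H}\theta_i^2\big)$. This is tight
if every survivor has $q_i\ge q_0$ for a constant $q_0>0$.
\end{corollary}

\begin{Proof}
We always have $g(p_i,\eps_T)\ge\theta_i^2\ln2$. If $q_i\ge q_0$, then also
$g(p_i,\eps)\le\theta_i^2\ln(1/q_0)$ for every $\eps$.
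\end{Proof}

The next corollary concerns populations with two classes of workers, as
in~\cite{FGLS,KRS}. It applies to binary tasks as well.

\begin{corollary}\label{cor:two}
Let $f\in(0,1)$ and $q_0\in(0,\frac12]$ be constants. Suppose that $fn$ processors
have error rates in $[q_0,\frac12]$ and may crash, and that the others never err or
crash. Then the optimal expected time is $\Theta(r+\sqrt{r\log t})$, and the optimal
expected work is $\Theta(t+\sqrt{nt\log t})$. Algorithm \Arep{} attains both.
\end{corollary}

\begin{Proof}
Here $fq_02^{-T}\le\eps_T-\frac1t\le e^{-q_0T}$. So
$\ln(1/\eps_T)=\Theta(\min(T,\log t))$ and $C_T=\Theta(n\min(T,\log t))$. It follows
that $T^*=\Theta(r+\sqrt{r\log t})$, which dominates $\log^*t$. Now apply
Theorems~\ref{thm:safe}, \ref{thm:upper}, and~\ref{thm:lower}.
\end{Proof}

If it is known that $f<\frac12$, the upper bound needs no supply of test tasks. One
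majority vote of all processors on a single real task gives everyone a correct
result, and one test task is enough in model \Mst{}.

Finally we compare with algorithms that are told the reliability of each processor.
Let $T^\circ$ be defined like $T^*$, with $1/t$ in place of $\eps_T$. For such
algorithms, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $T^\circ$ in
place of $T^*$. For the upper bound, use $q_i$ and $1/t$ in place of $\hat q_i$ and
$\hat\eps_i$ in line~3. Then $\Phi(w_i,p_i)\ge g(p_i,1/t)/8$ by~\eqref{eq:phi},
which replaces Lemma~\ref{lem:weights}. For the lower bound, take $\eps=1/t$, let
$F'=\emptyset$, and let $\pi$ be the identity. Only Case~1 of Lemma~\ref{lem:cost}
arises, and it does not use the randomness of $\pi$.

\begin{corollary}
For $n\ge2$, the supremum of $T^*/T^\circ$ over instances with $T^\circ<\infty$ is
$\Theta\big(\log t/\log(r\log t)\big)$.
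\end{corollary}

\begin{Proof}
Let $\beta=r\ln t$ and $\kappa=\ln t/\ln\beta\ge\frac12$. Put
$T=\lceil2\kappa\rceil T^\circ$. Since $T^\circ\ge r$, we have
$T\ge\beta/\ln\beta\ge\sqrt\beta$. By Fact~\ref{fact:basic}$(a)$,
$\ln(1/\eps_T)\ge\frac12\ln\beta$. So $g(p,\eps_T)\ge g(p,1/t)/(2\kappa)$ for every
$p$, and $T^*\le T$.

For the converse, let $F=\emptyset$. Let $\lfloor n/2\rfloor$ processors have
$q_i=1/\beta$, and let the others have $q_i=0$. Then $T^\circ=O(r)$. For $T\le\beta$
we have $\eps_T\ge1/(12\beta)$, and so $C_T\le n\ln(12\beta)$. Hence
$T^*\ge\beta/\ln(12\beta)=\Omega(r\kappa)$.
\end{Proof}

\section{Conclusion}\label{sec:concl}

We characterized the time that $n$ workers of unknown reliability need to perform
$t\ge n$ tasks, under independent errors and oblivious crashes. The cost of learning
the reliabilities is captured by a single floor on the error rates, which the
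workers can estimate by counting how many of them fail exactly one test. The
resulting decentralized algorithm is within a constant factor and an additive
$O(\log^*t)$ of an infallible master designed for the instance, under the conditions
of Theorems~\ref{thm:upper} and~\ref{thm:lower}. By Fact~\ref{fact:basic}$(b)$, the
additive term can matter only when $t<n\log^*t$.

Three cases are not covered. The first is $t<n$, where the time to find a few good
workers can dominate. The second is binary tasks with workers that are usually
wrong, whose results can be inverted. The third is the running time in model
\Mdec{}. It also remains open how few messages suffice when the time is optimal.

\end{document}
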